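# A Morphological Perceptron Needs Θ(n² log(1+N/n)) On-Line Corrections, Even with Randomization and a Random Target

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single layer morphological perceptron can be fitted to a separable training set in one pass, but it may misclassify many patterns along the way. In this paper we determine how many such errors are unavoidable. Patterns have $n$ coordinates and $N\ge2$ gray levels, the learning rule holds a morphological perceptron at all times, and a teacher who sees the current weights supplies correctly labeled counterexamples. We show that the optimal number of errors is $\Theta(n^2\ln(1+N/n))$. An efficient deterministic rule attains this bound on every target, and no randomized rule does better in expectation, even on a uniformly random target. As a consequence, we close the gap between the upper bound of Chen and Maass and the lower bound of Auer for on-line learning of boxes. For the generalized perceptron of Ritter and Sussner, which has a sign at each synapse, the optimal number of errors is $\Theta(2^n)$ whenever $3\le N\le\exp(2^n/n^3)$.

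## 1. Introduction

Morphological perceptrons were proposed by Ritter and Sussner [11] as lattice analogues of the linear perceptron. These authors gave a finite learning rule for the single layer model, and they reported that the morphological networks they had examined usually converge much faster than classical ones. They also introduced a generalized perceptron with a larger family of decision surfaces. The traditional measure of a perceptron's speed of learning is the number of errors that have to be corrected. In this paper we ask how small this number can be made by any rule.

For linear perceptrons on $\{0,\dots,N-1\}^n$, Maass and Turán showed that $O(n^2(\log n+\log N))$ corrections suffice [8, 9]. The morphological question is closely related to learning an axis-parallel box with boxes as hypotheses. Chen and Maass solved that problem with $O(n^2\log N)$ corrections [4]. In 1993, Auer proved a lower bound of order $n^2\log N/\log n$ for large $N$ [2]. We know of no published improvement of either bound.

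We prove that the correct order, both for morphological perceptrons and for boxes, is $n^2\ln(1+N/n)$ for all $n\ge1$ and $N\ge2$. The lower bound removes the factor $\log n$ from Auer's result. It also holds for randomized rules and on average over the target perceptron. Thus, for $N\ge n^2$, a morphological perceptron has at most a constant factor advantage over a linear one, although $O(n\log N)$ bits describe it. The rule of Ritter and Sussner is optimal up to a constant factor precisely when $N=O(n)$. Their generalized perceptron needs exponentially many corrections as soon as there are three gray levels.

Two other models should be distinguished from ours. If the rule may predict with an arbitrary classifier, then $O(n\log N)$ errors suffice [6, 10]. The same expected number suffices for a randomized rule when the patterns are chosen without seeing its weights [7]. Our lower bounds concern a perceptron that is itself the classifier, and a teacher who can inspect it.

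## 2. Error Counts for Morphological Learning Rules

Let $n\ge1$, $N\ge2$, and $X=\{0,\dots,N-1\}^n$. Vectors are compared coordinatewise, and $\mathbf e_j$ denotes the $j$th unit vector. A *single layer morphological perceptron* (SLMP) with weights $w_j\in\mathbb Z\cup\{\pm\infty\}$ assigns a pattern $\mathbf p$ to class $C_1$ if

$$g(\mathbf p)=\bigvee_{j=1}^n(p_j+w_j)>0, \tag{1}$$

and to class $C_0$ otherwise. Here $\vee$ denotes the maximum. Within $X$, the class $C_0$ is either empty or of the form

$$C_0=\{\mathbf p\in X:\mathbf p\le\mathbf q\} \tag{2}$$

for a unique $\mathbf q\in X$, which we call the *corner* of the perceptron. Every $\mathbf q\in X$ is a corner, since we may take $\mathbf w=-\mathbf q$.

We use the on-line model of Angluin and Littlestone [1, 6]. A *target* SLMP is fixed before training begins. A *teacher*, who knows the target and sees the current perceptron, presents a misclassified pattern of $X$ together with its correct class. This counts as one *error*. The *learning rule* then chooses a new SLMP as an arbitrary function of all patterns and classes presented so far. A randomized rule may also toss coins. The teacher may stop at any time, and must stop when no pattern is misclassified. For a deterministic rule, a lower bound of $k$ errors yields a fixed training sequence of length $k$ on which the rule errs at every step.

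We write $\mathbf v$ for the corner of the target and $\mathbf q$ for the corner of the current perceptron. An error on a pattern of class $C_0$ identifies a coordinate $j$ with $q_j<v_j$. An error on a pattern of class $C_1$ shows that $q_j>v_j$ for some $j$, but need not show which.

The rule of Ritter and Sussner [11, Equation 47] avoids errors of the second kind. It starts with all weights equal to $\infty$ and replaces $w_j$ by $\min(w_j,-p_j)$ whenever $\mathbf p$ has class $C_0$. After the first error we have $\mathbf 0\le\mathbf q\le\mathbf v$, and each further error increases $\mathbf q$. Hence the number of errors is at most

$$1+\sum_{j=1}^n v_j. \tag{3}$$

A teacher who starts at the origin and advances one unit at a time forces exactly this number. Its maximum is $1+n(N-1)$, and its mean over $\mathbf v\in X$ is $1+n(N-1)/2$.

## 3. A Lower Bound for Single Layer Morphological Perceptrons

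In this section all targets assign the origin to $C_0$. Whenever the current perceptron misclassifies the origin, the teacher presents it and does nothing else. We therefore only need to describe the response to a perceptron with a corner $\mathbf q\in X$.

Our teacher makes the rule search for many decoys, which lie below the target and say little about it. This requires a supply of class $C_1$ errors that do not help to locate the decoys. The following example shows how two coordinates provide them.

**Example 1.** Suppose that $(v_1,v_2)$ is known to be one of
$$(0,3),\quad(1,2),\quad(2,1),\quad(3,0).$$
If $q_1+q_2>3$, then the pattern $\mathbf q$ is misclassified in all four cases, so presenting it does not distinguish between them. If $q_1+q_2\le3$, then $q_1<v_1$, or $q_2<v_2$, or the pair has been guessed exactly. Reporting one of these alternatives amounts to a single step of a binary search.

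A *ladder* with $L\ge2$ rungs of length $K$ is a family of points

$$\mathbf z(r,t)=\mathbf c+(rK+t,\;rK-t),\qquad 0\le r<L,\quad 0\le t<K, \tag{4}$$

where $\mathbf c\in\mathbb Z^2$ and $r,t$ are integers. We also admit the one-dimensional ladder $\mathbf z(r,0)=r$, for which $K=1$. Let $\sigma(\mathbf z)$ denote the sum of the coordinates of $\mathbf z$. Both kinds of ladders have the following properties:

- The sum $\sigma(\mathbf z(r,t))$ does not depend on $t$.
- If $r<r'$, then $\mathbf z(r,t)$ is strictly smaller than $\mathbf z(r',t')$ in every coordinate.

**Lemma 1.** *Suppose that $m$ disjoint blocks of one or two coordinates are given, each with a ladder of $L$ rungs of length $K$ whose points have coordinates in $\{0,\dots,N-1\}$. Let the restrictions of $\mathbf v$ to the blocks be independent and uniformly distributed on their ladders, and let the other coordinates of $\mathbf v$ be fixed. Then there is a randomized teacher against which, for every integer $h\ge1$, every rule makes at least*

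$$h\cdot\frac{L-1}{2}\left(m-\frac{2^{h-1}-1}{K}\,m-L\right) \tag{5}$$

*errors in expectation.*

*Proof.* Let $\mathbf v^i$ and $\mathbf q^i$ denote restrictions to the $i$th block. Let $\mathbf z_i$ be the ladder of this block and $s_{ir}$ the coordinate sum on its $r$th rung. Write $\mathbf v^i=\mathbf z_i(\lambda_i,t_{i\lambda_i})$. For each $r\ne\lambda_i$, the teacher secretly draws $t_{ir}$ uniformly from $\{0,\dots,K-1\}$. All the variables $\lambda_i$ and $t_{ir}$ are then independent and uniform. We call $\mathbf z_{ir}=\mathbf z_i(r,t_{ir})$ a *decoy* if $r<\lambda_i$.

The teacher works in rounds $r=0,\dots,L-2$ and then stops. Round $r$ starts with $U=\{i:\lambda_i\ge r\}$. As long as $U$ contains an index $i$ with $\lambda_i=r$, the teacher responds to the current corner $\mathbf q$ as follows.

1. If $\sigma(\mathbf q^i)>s_{ir}$ for all $i\in U$, present $\mathbf q$ with class $C_1$.
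2. Otherwise, take the least $i\in U$ with $\sigma(\mathbf q^i)\le s_{ir}$. We say that $\mathbf z_{ir}$ is *probed*.
   - (a) If $\mathbf q^i\ne\mathbf z_{ir}$, then $\mathbf q^i$ is smaller than $\mathbf z_{ir}$ in some coordinate of the block. Take the first such coordinate $j$ and present $(q_j+1)\mathbf e_j$ with class $C_0$.
   - (b) If $\mathbf q^i=\mathbf z_{ir}$, we say that this point is *found*. Remove $i$ from $U$. If the point is a decoy, present $(q_j+1)\mathbf e_j$ with class $C_0$, where $j$ is the first coordinate of the block. If it is not a decoy, present nothing and continue with the same $\mathbf q$.

Every presentation is a correctly labeled error. In case 1, an index $i\in U$ with $\lambda_i=r$ satisfies $\sigma(\mathbf q^i)>\sigma(\mathbf v^i)$, so $\mathbf q\not\le\mathbf v$. In case 2(a) we have $\mathbf z_{ir}\le\mathbf v^i$, so $q_j+1\le v_j$. In case 2(b), a decoy is strictly smaller than $\mathbf v^i$ in every coordinate, which gives the same inequality.

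Only finitely many responses present nothing. If training lasts forever with positive probability, the expected number of errors is therefore infinite. We may thus assume that it ends almost surely.

The expected number of decoys is $m(L-1)/2$, and every probe of a decoy produces an error. It remains to bound the number of decoys that are found quickly or are never found.

First consider a decoy $\mathbf z_{ir}$. Fix the coins of the rule and all of our variables except $t_{ir}$. The course of training depends on $t_{ir}$ only through the outcomes of the probes of $\mathbf z_{ir}$. An unsuccessful probe has at most two outcomes, namely the choices of $j$ in 2(a). Hence at most $2^{k-1}$ histories lead to a $k$th probe, and in each of them that probe succeeds for at most one value of $t_{ir}$. It follows that the expected number of decoys found with fewer than $h$ probes is at most

$$\frac{2^{h-1}-1}{K}\cdot\frac{m(L-1)}2. \tag{6}$$

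Next consider round $r$. Fix the coins, all the variables $t_{ir'}$, and all the numbers $\min(\lambda_i,r)$. These determine the earlier rounds and the initial set $U$. For $i\in U$, let $\beta_i=1$ if $\lambda_i=r$ and $\beta_i=0$ otherwise. These bits are independent, and each equals 1 with probability $\rho=1/(L-r)$.

Form a string $\beta'$ by listing the bits $\beta_i$ in the order in which the indices leave $U$, and appending one zero for each index that never leaves. The string $\beta'$ suffices to replay the round. Indeed, the round continues exactly while the unread part of $\beta'$ contains a 1, and the teacher otherwise consults $\beta_i$ only when removing $i$. Consequently $\beta\mapsto\beta'$ is injective. It preserves the length and the number of ones, so $\beta'$ has the same distribution as $\beta$.

The number of decoys not found in this round is the number of trailing zeros of $\beta'$. Its expectation is at most $\sum_{k\ge1}(1-\rho)^k=L-r-1$. Summing over the rounds, the expected number of decoys never found is at most

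$$\frac{L(L-1)}2. \tag{7}$$

Every decoy not counted in Equation 6 or Equation 7 causes at least $h$ errors. This proves the lemma. ∎

The next question is whether targets lying on ladders are exceptional. They are not, because ladders tile the plane.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For all $n\ge1$ and $N\ge2$ there is a randomized teacher such that, if the target corner is uniformly distributed on $X$, then every deterministic or randomized rule makes at least*

$$\max\left\{c\,n^2\ln\left(1+\frac Nn\right),\ \frac{(N-1)(n-N)}2\right\} \tag{8}$$

*errors in expectation.*

*Proof.* It suffices to give a teacher for each term. The second term follows from Lemma 1 with one-dimensional ladders, $m=n$, $L=N$, and $K=h=1$. If $N\le n/2$, this term is at least $nN/8\ge\frac18n^2\ln(1+N/n)$, which also gives the first term.

Suppose that $N>n/2$ and $n\ge64$. Set

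$$L=\left\lfloor\frac n{32}\right\rfloor,\qquad K=\left\lfloor\frac N{4L}\right\rfloor,\qquad h=\lfloor\log_2K\rfloor. \tag{9}$$

Then $L-1\ge n/96$ and $K\ge\lfloor 8N/n\rfloor\ge4$. Also, $h\ge\log_2(4N/n)\ge\log_2(1+N/n)$.

Consider the lattice generated by $(K,K)$ and $(1,-1)$. Each of its cosets in $\mathbb Z^2$ has integer coordinates $(r,t)$ as in Equation 4. Cutting each coset into $L\times K$ rectangles in these coordinates partitions $\mathbb Z^2$ into ladders. Two points of one ladder differ by less than $LK\le N/4$ in each coordinate. Therefore at least $(N-2LK)^2\ge N^2/4$ points of the square $\{0,\dots,N-1\}^2$ belong to ladders contained in that square.

Group the coordinates into $\lfloor n/2\rfloor$ pairs. Use a pair as a block if the restriction of $\mathbf v$ to it lies on a ladder contained in the square. The number $m$ of blocks has expectation at least $\lfloor n/2\rfloor/4\ge n/9$. Conditioned on the blocks, their ladders, and the coordinates outside the blocks, the target satisfies the hypothesis of Lemma 1. Since $(2^{h-1}-1)/K\le1/2$, averaging Equation 5 gives at least

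$$h\cdot\frac n{192}\left(\frac n{18}-\frac n{32}\right) \tag{10}$$

errors, which has the required order.

Finally, let $n<64$. The teacher presents $\mathbf q$ if $q_1>v_1$, presents $(q_1+1)\mathbf e_1$ if $q_1<v_1$, and stops if $q_1=v_1$. By the counting argument for Equation 6, the probability of fewer than $k$ errors is at most $(2^k-1)/N$. For $k=\max\{1,\lfloor\log_2N\rfloor-1\}$ this is at most $1/2$. The expected number of errors is thus $\Omega(\ln(1+N))$, which suffices for bounded $n$. ∎

Comparing the second term with Equation 3 gives the following consequence.

**Corollary 1.** *If $N=o(n)$ and the target corner is uniformly distributed, then the rule of Ritter and Sussner minimizes the expected number of errors against a worst-case teacher, up to a factor $1+o(1)$, among all randomized rules.*

## 4. An Optimal Learning Rule

When $N$ is much larger than $n$, a good rule must risk errors of class $C_1$. Following Chen and Maass [4], we blame every coordinate for such an error. We record the blame by multiplicative weights, in the manner of Littlestone [6]. The factor $\ln(1+N/n)$, in place of $\ln N$, comes from the potential in Equation 12 below.

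Since the construction is needed again, we describe it for $d$ coordinates. Put $\delta=1/(8d)$. For each $j$ we keep an integer $\ell_j$ and a positive, nonincreasing probability distribution $\pi_j$ on $\{\ell_j,\dots,N-1\}$. Initially $\ell_j=0$ and $\pi_j$ is uniform. At all times, $q_j$ denotes the integer determined by

$$\sum_{\ell_j\le x<q_j}\pi_j(x)\;\le\;\delta\;<\sum_{\ell_j\le x\le q_j}\pi_j(x). \tag{11}$$

We use two operations, both of which keep the distributions positive and nonincreasing.

- RAISE($j$), defined when $q_j<N-1$, sets $\ell_j=q_j+1$, restricts $\pi_j$ to the new range, and renormalizes it.
- LOWER doubles $\pi_j(x)$ for all $j$ and all $\ell_j\le x<q_j$, and renormalizes each $\pi_j$.

For a vector $\mathbf v$ with $\ell_j\le v_j\le N-1$ for all $j$, define

$$\Phi(\mathbf v)=\sum_{j=1}^d\ln\left(1+\frac{\delta}{\pi_j(v_j)}\right). \tag{12}$$

This quantity is nonnegative, and its initial value is $d\ln(1+\delta N)$.

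**Lemma 2.** *If $q_j<v_j$, then RAISE($j$) decreases $\Phi(\mathbf v)$ by at least $\delta/2$. The change in $\Phi(\mathbf v)$ under LOWER is at most $1/8$, and it is at most $1/8-\ln(4/3)$ if $\mathbf q\not\le\mathbf v$.*

*Proof.* Write $y=\pi_j(v_j)$, and let $a$ be the mass removed by RAISE($j$). Then $a>\delta$ by Equation 11, and $a\ge y$ by monotonicity. The operation replaces $y$ by $y/(1-a)$, so it multiplies $1+\delta/y$ by

$$1-\frac{a\delta}{y+\delta}\le1-\frac\delta2. \tag{13}$$

This proves the first claim.

Under LOWER, each normalizing constant is at most $1+\delta$. Hence each term of $\Phi$ increases by at most $\ln(1+\delta)\le\delta$, for a total of at most $1/8$. If $v_j<q_j$, then $y\le\delta$ and $y$ is doubled before normalization. Since

$$1+\frac{\delta}{2y}\le\frac34\left(1+\frac\delta y\right)\qquad\text{for }y\le\delta, \tag{14}$$

the bound on the $j$th term improves by $\ln(4/3)$. ∎

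Taking $d=n$, we obtain the following learning rule.

STEP 1. Set all weights to $\infty$ and wait for the first error.

STEP 2. Set $\mathbf w=-\mathbf q$ and wait for an error $\mathbf p$. If $\mathbf p$ has class $C_0$, choose $j$ with $p_j>q_j$ and apply RAISE($j$). If $\mathbf p$ has class $C_1$, apply LOWER. Repeat this step.

**Theorem 2.** *For every target SLMP and every teacher, this rule makes at most*

$$1+16n^2\ln\left(1+\frac N{8n}\right) \tag{15}$$

*errors. Each correction takes time polynomial in $n$ and $\log N$.*

*Proof.* The first error shows that the target has a corner $\mathbf v\in X$. Every RAISE($j$) occurs with $q_j<p_j\le v_j$, so $\ell_j\le v_j$ throughout. Every LOWER occurs with $\mathbf p\le\mathbf q$ and $\mathbf p\not\le\mathbf v$, and hence with $\mathbf q\not\le\mathbf v$. Since $\ln(4/3)-1/8>1/16$, Lemma 2 shows that each error in Step 2 decreases $\Phi(\mathbf v)$ by at least $1/(16n)$. This gives Equation 15.

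After $k$ corrections, each $\pi_j$ is proportional to a step function with at most $k+1$ steps and values in $\{1,2,4,\dots,2^k\}$. Thus Equation 11 can be solved exactly in polynomial time. ∎

The same bounds apply to boxes, that is, to products of possibly empty intervals.

**Corollary 2.** *For all $n\ge1$ and $N\ge2$, the optimal worst-case number of errors for learning an SLMP on $X$ is $\Theta(n^2\ln(1+N/n))$. The same holds for learning a box in $X$ with boxes as hypotheses. Both statements remain true for the expected number of errors of randomized rules.*

*Proof.* Only the statements about boxes remain to be shown. A box containing the origin has the form of Equation 2. The teachers of Section 3 answer every other box by presenting the origin, so Theorem 1 applies unchanged. For the upper bound, let

$$\hat{\mathbf p}=(p_1,\dots,p_n,\;N-1-p_1,\dots,N-1-p_n). \tag{16}$$

The boxes in $X$ are exactly the classes $C_0$ obtained by applying an SLMP with $2n$ inputs to $\hat{\mathbf p}$. Now use Theorem 2. ∎

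## 5. Generalized Morphological Perceptrons

The *generalized SLMP* of [11] replaces the function in Equation 1 by

$$g(\mathbf p)=a_0\bigvee_{j=1}^n a_j(p_j+w_j),\qquad a_0,\dots,a_n\in\{-1,1\}. \tag{17}$$

In this section, both the target and the current perceptron are of this type.

Call $I\subseteq\{1,\dots,2n\}$ an *orientation* if it contains exactly one of $i$ and $n+i$ for each $i\le n$. An *orthant* is a set

$$Q(I,\mathbf q)=\{\mathbf p\in X:\hat p_j\le q_j\ \ \forall j\in I\},\qquad\mathbf q\in\{-1,\dots,N-1\}^{2n}. \tag{18}$$

If $a_0=1$, then $C_0$ is an orthant, and if $a_0=-1$, then $C_1$ is an orthant. Every orthant arises in both ways. The signs add only $n+1$ bits to the description of the perceptron, but their effect on learning is exponential.

**Theorem 3.** *Let $N\ge3$. Every deterministic rule for the generalized SLMP can be forced to make $2^n-1$ errors. Every randomized rule can be forced to make $(2^n-1)/2$ errors in expectation.*

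*Proof.* We use the consistency dimension argument of [3]; see also [5]. Call $(1,\dots,1)$ the center and the points of $\{0,2\}^n$ vertices. For a vertex $\mathbf u$, consider the target whose class $C_0$ is given by $p_j\le1$ when $u_j=0$ and $p_j\ge1$ when $u_j=2$. This class contains the center and $\mathbf u$, but no other vertex.

Any generalized SLMP that assigns the center to $C_0$ also assigns some vertex to $C_0$. Indeed, an orthant containing the center contains a vertex, and an orthant containing all vertices contains the center.

The teacher presents the center whenever it is misclassified. Otherwise the teacher selects the lexicographically first vertex currently assigned to $C_0$, stops if this vertex is $\mathbf u$, and presents it if not. For fixed coins, the selections follow one and the same sequence for all $\mathbf u$, up to the moment of stopping. If $\mathbf u$ is the $k$th distinct vertex of that sequence, at least $k-1$ errors occur. If it never appears, infinitely many occur. Taking the maximum and the mean over $\mathbf u$ proves the two claims. ∎

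We next show that this bound is close to the truth. For $c\in\{0,1\}$, let $b^c_j$ be the largest value of $\hat p_j$ among the patterns of class $C_c$ presented so far, or $-1$ if there are none. Call a pair $(c,I)$ *live* if $Q(I,\mathbf b^c)$ contains no presented pattern of class $C_{1-c}$. A pair that has died stays dead. If the target class $C_c$ is an orthant with orientation $I$, then $Q(I,\mathbf b^c)\subseteq C_c$, so at least one pair is live forever.

**Theorem 4.** *There is a deterministic rule for the generalized SLMP that makes at most*

$$2^n-1+4nN+(4nN+1)2^{n/2} \tag{19}$$

*errors. Hence, if $N\ge3$ and $N=o(2^{n/2}/n)$, the deterministic optimum is $(1+o(1))2^n$.*

*Proof.* The rule always proposes $C_c=Q(I,\mathbf b^c)$ for a live pair $(c,I)$. At most $4nN$ errors change $\mathbf b^0$ or $\mathbf b^1$. Every other error kills the proposed pair.

As long as both values of $c$ have live pairs, the rule chooses as follows. The sets $J_c=\{j:b_j^{1-c}>b_j^c\}$ for $c=0,1$ are disjoint, so we can take the least $c$ with $|J_c|\le n$. A presented pattern of class $C_{1-c}$ can violate the condition $\hat p_j\le b^c_j$ only if $j\in J_c$. Therefore, if $(c,I)$ is live and $I\cap J_c\subseteq I'$, then $(c,I')$ is live.

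It follows that we may restrict the orientations considered. If exactly one of $i$ and $n+i$ lies in $J_c$, we take that one, and if neither does, we take $i$. A choice remains for at most $n/2$ indices $i$. The rule proposes a live pair from this list of at most $2^{n/2}$ orientations. The list depends only on $\mathbf b^0$ and $\mathbf b^1$, so at most $2^{n/2}$ consecutive errors leave these vectors unchanged.

Once only one value of $c$ has live pairs, the rule proposes any of them. At most $2^n-1$ further pairs can die. Adding the three counts gives Equation 19. ∎

For larger $N$, we combine the elimination of orientations with the operations of Section 4.

**Theorem 5.** *There is a deterministic rule for the generalized SLMP that makes at most $2^{n+2}+O(n^3\ln(1+N/n))$ errors. Hence, for $3\le N\le\exp(2^n/n^3)$, the deterministic and randomized optima are both $\Theta(2^n)$.*

*Proof.* The rule works with $c=0$ until, at the end of one of the periods described below, no pair $(0,I)$ is live. It then works with $c=1$. For each $c$ it first proposes $C_c=\emptyset$ and waits for an error, after which $\mathbf b^c\ge\mathbf 0$. Put

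$$d=2n,\qquad\delta=\frac1{16n},\qquad P=2n\ln(1+\delta N),\qquad B=\lceil60P\rceil. \tag{20}$$

At the start of a period, let $I_1,\dots,I_k$ be the orientations that are live for $c$, and reset all $\ell_j$ and $\pi_j$ to their initial values. Divide $(0,1)$ into $k$ equal open intervals, and also into $B$ equal open intervals. The $s$th *batch* consists of those $I_\alpha$ for which the $\alpha$th interval of the first division meets the $s$th interval of the second. The batches have total size at most $k+B$. By comparing lengths, any set of at least $k/2$ orientations meets at least $B/2$ batches. For $s=1,\dots,B$, the rule performs the following steps.

STEP 1. For each $I_\alpha$ in batch $s$, propose $C_c=Q(I_\alpha,\mathbf q)$ until an error of class $C_{1-c}$ occurs. After each error $\mathbf p$ of class $C_c$, apply RAISE($j$) for some $j$ with $\hat p_j>q_j$.

STEP 2. Apply LOWER.

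Consider any moment of the period, and let $\mathbf v$ be the value of $\mathbf b^c$ at that moment. Every RAISE($j$) performed so far in the period had $q_j<v_j$. Thus Lemma 2 applies to this fixed $\mathbf v$ from the start of the period. If $R$ is the number of these operations, then

$$0\le P-\frac{R\delta}2+\frac B8. \tag{21}$$

A period, whether completed or not, therefore contains at most $k+B+32n(P+B/8)$ errors.

Now suppose that the period is completed, and let $\mathbf v$ be the final value of $\mathbf b^c$. Let $I_\alpha$ be an orientation in batch $s$ that is still live. The pattern $\mathbf p$ of class $C_{1-c}$ that ended its turn in this batch lay in $Q(I_\alpha,\mathbf q)$ but does not lie in $Q(I_\alpha,\mathbf v)$. At that time, then, $q_j\ge\hat p_j>v_j$ for some $j$. No RAISE($j$) occurs while $q_j>v_j$, so this inequality still held at the LOWER ending the batch.

If at least $k/2$ orientations survived, at least $B/2$ applications of LOWER would have had $\mathbf q\not\le\mathbf v$. Lemma 2 would then give

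$$0\le P+\frac B8-\frac B2\ln\frac43<P-\frac B{60}\le0, \tag{22}$$

a contradiction. Hence fewer than half of the orientations survive a completed period.

For each $c$ there are consequently at most $n$ periods, and their values of $k$ sum to at most $2^{n+1}$. Since some pair stays live forever, the teacher stops before both values of $c$ are exhausted. The total number of errors is at most $2^{n+2}+O(n^2(P+1))$. As $n\ln(1+N/n)\ge\ln(1+N)>1$, this is the stated bound. ∎

We have not optimized the constants in Theorems 1 and 2. For the generalized SLMP, our bounds do not determine the optimal order when $\ln N$ is much larger than $2^n/n^3$.
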